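# From Consistent to Nearly Consistent Responses: A (3/2+ε)-Approximation for Ability Discovery and a Threshold at Four Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ability discovery asks for a ranking of users from their multiple-choice answers, without an answer key. Chen, Mitra, Ravi and Gatterbauer showed that ideal responses have the Consecutive Ones Property, and gave a spectral method that recovers the ideal ranking when it is unique. For other responses their method is a heuristic.

We give guarantees for *all* complete response matrices. The cost of a ranking is the number of answers that must be changed to make the responses consistent with it. For every fixed number $k$ of options and every $\varepsilon>0$, a randomized polynomial-time algorithm finds a ranking of cost at most $3/2+\varepsilon$ times the optimum. The factor does not depend on $k$ or on the size of the input.

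We also determine when the factor can approach 1. For $k\le3$, a factor $1+\varepsilon$ is achievable in quasi-polynomial time. For $k\ge4$, every factor below $113/110$ is NP-hard. If each item's options come ordered by quality, a factor $1+\varepsilon$ is achievable in polynomial time for every fixed $k$.

## I. Introduction

**Motivation.** We begin with an example.

**Example 1 (An almost perfect class).** Two hundred students answer fifty student-written questions, for which there is no key. On every question, better students pick options that are at least as good, apart from 300 slips in total. An exact consistency test rejects these data. A spectral method returns a ranking, but no theorem bounds the number of answers that this ranking fails to explain. The instructor wants that number to be close to 300.

**The problem.** We have $m$ users and $n$ items with $k$ options each. Following Chen et al. [1], responses are *consistent* with a ranking if the users who choose any one option are consecutive in it. We seek the ranking that needs the fewest changed answers to become consistent.

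**Connection to truth discovery.** Chen et al. compare their method with baselines that are told the correct answers or the order of the options. We show that knowing this order has computational value: from four options on, it separates an APX-hard problem from one that has an approximation scheme.

**Assumptions.** Every user answers every item, and $k$ is a constant. There is no generative model, so deviations from consistency may be adversarial.

**Our approach.** We first generate polynomially many sets of users that include every prefix of some nearly optimal ranking. We then choose a chain of these sets by dynamic programming. The first step loses only a factor $1+\varepsilon$. The second must prevent one option from being used at two distant places in the ranking. This constraint causes both the factor $3/2$ and the hardness.

**Contributions.**

1. We construct a polynomial-size family that contains all prefixes of a $(1+\varepsilon)$-optimal ranking (Theorem 1).
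2. We obtain a polynomial-time $(3/2+\varepsilon)$-approximation for every fixed $k$ (Theorem 2).
3. We locate a threshold between three and four options (Theorems 3 and 4), and show that it disappears when the options are ordered (Theorem 5).

**Outline.** Section II defines the problem, Section III gives the algorithm, and Section IV establishes the threshold. Section V discusses related work and Section VI concludes. Full proofs are in Appendix B.

## II. Formal setup

### A. Problem formulation

The input is a matrix $A\in[k]^{m\times n}$ with $m,n,k\ge2$, where $A_{xj}$ is the answer of user $x$ to item $j$. We identify a ranking $\sigma$ with its chain of *prefixes* $P_0\subset\dots\subset P_m$, where $|P_i|=i$.

**Definition 1 (Cost).** Let $\mathrm{err}_j(\sigma)$ be the least number of answers to item $j$ that must be changed so that the users choosing each option are consecutive in $\sigma$. Put
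$$\mathrm{err}(\sigma)=\sum_j\mathrm{err}_j(\sigma),\qquad \mathrm{opt}=\min_\sigma\mathrm{err}(\sigma).$$

For a given ranking, the best changes are found by trying the $k!$ orders of each item's options. Throughout, exponents of running times may depend on $k$ and $\varepsilon$.

### B. Relation to the Consecutive Ones Property (C1P)

We have $\mathrm{opt}=0$ exactly when the one-hot encoding of $A$ has C1P. A multiplicative guarantee therefore implies exactness on ideal data, which is the requirement proposed in [1].

It also implies robustness. Suppose that $A$ arises from a consistent matrix by corrupting $E$ answers. A $\rho$-approximation then yields a consistent matrix within $(1+\rho)E$ answers of the uncorrupted one.

**State of the art.** Booth and Lueker [2] decide whether $\mathrm{opt}=0$ in linear time. The spectral methods of [1] and [3] accept any input, but their theorems concern ideal inputs. Counting deviations from a perfect scale goes back to Guttman [4]. With two options and a known key, minimizing this count is Chain Editing, which is NP-hard [5]. Jiao, Ravi and Gatterbauer [6] study Chain Editing when the output must stay near a given ranking. We know of no published constant-factor guarantee for unkeyed items with three or more options.

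## III. A two-step algorithm

### A. Generating candidate prefixes

The *spread* of an item on a set $X$ of users is $|X|$ minus the frequency of the item's most common answer in $X$.

> **Algorithm 1:** $\mathrm{Explore}(X,J,P,D)$
>
> *Input:* users $X$, a list $J$ of items, the set $P$ of users ranked before $X$, and a depth $D$.
>
> 1. For $i=0,\dots,|X|$, add to $\mathcal F$ the union of $P$ and the $i$ lowest-numbered users of $X$. If $D=0$, return.
> 2. Draw $N$ uniformly from $\{0,\dots,|J|\}$. Draw $s+1$ independent uniform items from $J$ (none if $J$ is empty).
> 3. *Retry.* Call $\mathrm{Explore}(X,J,P,D-1)$.
> 4. *Trim.* Let $J'$ be the $N$ items of $J$ with the largest spread on $X$, breaking ties by index. Call $\mathrm{Explore}(X,J',P,D-1)$.
> 5. *Split.* For every $Y\subseteq X$ in which membership depends only on the answers to the drawn items, call $\mathrm{Explore}(Y,J,P,D-1)$ and $\mathrm{Explore}(X\setminus Y,J,P\cup Y,D-1)$.

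We start with all users, all items, $P=\emptyset$ and $D=\lceil C\log n\rceil$. The constants $s$ and $C$ depend only on $k$ and $\varepsilon$. Each call makes a bounded number of calls, so $|\mathcal F|\le m\,n^{O(1)}$. A ranking is *supported* if all its prefixes lie in $\mathcal F$.

**Theorem 1 (Few prefixes suffice).** With probability at least $3/4$, some supported ranking has cost at most $(1+\varepsilon)\,\mathrm{opt}$.

*Proof sketch.* An optimal solution is a path of answer vectors. We halve the path repeatedly and send each user to one half. A constant-size sample of the items that change along the path decides the clear cases, and one pivot item decides the rest. These items may be too rare in $J$ to be drawn. Trimming then makes them frequent, and the damage is charged to the much larger number of errors on the other discarded items. ∎

### B. Pricing a ranking locally

Fix a ranking and one item. Let $S_h$ be the set of users who chose option $h$, and put
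$$l_h(i)=|S_h\cap P_i|,\qquad r_h(i)=|S_h\setminus P_i|.$$

A *labeling* of an interval $(a,b]$ of ranks gives each rank an option or a blank. Its *errors* are the ranks whose label differs from the answer, including all blanks. A *run* is a maximal interval labeled with one option. Thus $\mathrm{err}_j(\sigma)$ is the least number of errors among labelings of $(0,m]$ with at most one run per option.

**Example 2.** For the answers $1,4,2,2,4,3$, either occurrence of option 4 can be kept, but not both. A dynamic program that treats the two halves separately cannot coordinate these choices.

We therefore allow repeated runs and charge for them. A run $(i,i']$ of option $h$ pays a *fee* $\phi_h(l_h(i))$ at its start and $\phi_h(r_h(i'))$ at its end, where
$$\phi_h(y)=\min\{\,y/2,\ \max(0,\,y-|S_h|/4)\,\}.$$
Fix an optimal labeling with no blanks and at most one run per option, and let $\mathrm{fee}_j(\sigma)$ be its total fee. Users of $S_h$ outside the run of $h$ are errors, so
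$$\mathrm{fee}_j(\sigma)\le\mathrm{err}_j(\sigma)/2.\tag{1}$$

Adjacent intervals also need to agree on which run crosses their common endpoint $i$. Let $\omega(i)$ be the option that maximizes $\min(l_h(i),r_h(i))$, with ties broken by index, and let $\mu(i)$ be the maximum. Both depend only on $P_i$.

The *price* of a labeling of $(a,b]$ is its errors plus its fees, with one adjustment at each endpoint $i\in\{a,b\}$. If the label next to $i$ is $\omega(i)$, the fee at $i$ is waived. Otherwise a *surcharge* $\mu(i)$ is added.

**Lemma 1 (Gluing).** Partition $(0,m]$ into intervals and label each one arbitrarily. The prices sum to at least $\mathrm{err}_j(\sigma)$.

### C. Choosing the ranking

Fix an integer $L$ and put $B=2^L$. Choose $o\in\{1,\dots,L\}$ uniformly. The *widths* are $1,2^o,2^oB,2^oB^2,\dots$, up to the first width $W\ge m$. Choose $\xi\in\{0,\dots,W-1\}$ uniformly.

The *cells* of width $t$ are the nonempty sets $(0,m]\cap(\xi+it,\xi+(i+1)t]$ with $i\in\mathbb Z$. We add the root $(0,m]$ and give it width $BW$. The cells form a tree with at most $B$ children per node. We measure distances to a cell $(a,b]$ from $[a,b]$.

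A cell $(a,b]$ of width $t$ is *open* for the item if
$$t>1\quad\text{and}\quad\sum_h\min(l_h(a),r_h(b))\le4t.$$
Otherwise it is *closed*. The root is open, and so is the parent of every open cell. The *charge* of an open cell is the smaller of two numbers:

- **(α)** the least price of a labeling of the cell that is constant on each child;
- **(β)** the sum, over its closed children, of the least price of a constant labeling of that child.

Let $F_j(\sigma)$ be the total charge of all cells that are open for item $j$.

**Lemma 2 (Local surrogate).** For every ranking, $F_j(\sigma)\ge\mathrm{err}_j(\sigma)$ for all $o,\xi$. Moreover,
$$\mathbb E_{o,\xi}\,F_j(\sigma)\le\bigl(1+O_k(1/L)\bigr)\,\mathrm{err}_j(\sigma)+\mathrm{fee}_j(\sigma).$$

**Theorem 2 (Main result).** For every fixed $k$ and $\varepsilon>0$, a randomized polynomial-time algorithm returns, with probability at least $3/4$, a ranking of cost at most $(3/2+\varepsilon)\,\mathrm{opt}$.

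*Proof.* The charges of a cell depend only on the prefixes at the endpoints of its children. For each cell $(a,b]$ and each pair $P_a\subseteq P_b$ in $\mathcal F$ of sizes $a$ and $b$, compute the least total charge in the cell's subtree. To do so, try all nested choices of the at most $B-1$ intermediate prefixes. This minimizes $\sum_jF_j$ over supported rankings in time $|\mathcal F|^{B+1}(mn)^{O(1)}$.

Try all $o,\xi$ and return the best result. By Lemma 2 and (1), its cost is at most $(3/2+O_k(1/L))\,\mathrm{err}(\sigma)$ for every supported $\sigma$. Now apply Theorem 1, take $L$ large and rescale $\varepsilon$. ∎

Costs can be evaluated exactly, so repetition makes the failure probability exponentially small.

## IV. A threshold at four options

### A. Three options

**Theorem 3.** For $k\le3$ and fixed $\varepsilon>0$, a ranking of cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be found with probability at least $3/4$ in time $(mn)^{O(\log m)}$.

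*Proof sketch.* An item pays a fee only if its smallest option has size $O(\mathrm{err}_j)$. All its run boundaries then lie near the two ends of the ranking or near one further rank. Remembering $O(\log m)$ prefixes lets us evaluate such an item at once, without fees. ∎

### B. Four options

**Theorem 4.** For every $k\ge4$ and $\rho<113/110$, it is NP-hard to find a ranking of cost at most $\rho\cdot\mathrm{opt}$.

*Proof sketch.* The order of two adjacent users encodes a Boolean variable. An item like that of Example 2 encodes a clause on two distant variables. ∎

By Theorem 3, no such bound holds for $k=3$ unless NP has randomized quasi-polynomial-time algorithms.

### C. Ordered options

In the *keyed* problem, each item's options are numbered from worst to best, and the corrected answers must be nondecreasing along the ranking.

**Theorem 5.** For every fixed $k$, the keyed problem has a randomized polynomial-time approximation scheme.

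## V. Additional Related Work

**Editing to C1P.** Oswald [7] and Dom [8] study the modification of general binary matrices to obtain C1P. Delemazure et al. [9] compare related objectives for ordering candidates from approval ballots. Our analysis uses the additional fact that each item partitions the users into a bounded number of options.

**Statistical models.** Flammarion, Mao and Rigollet [10] and Pilliat, Carpentier and Verzelen [11] obtain minimax rates for permuted unimodal or monotone matrices under random noise. Our guarantee is instead relative to the optimum of each individual input.

**Techniques.** We adapt several known ideas. Random pivots for ranking come from Ailon, Charikar and Newman [12]. Kenyon-Mathieu and Schudy [13] combined recursion with additive approximation to rank tournaments. Sampling followed by exhaustive guessing is due to Arora, Karger and Karpinski [14]. Algorithm 1 resembles the sample-or-prune recursion of Kumar, Sabharwal and Sen [15], and the shifted cells follow Arora [16]. The covering argument in Lemma 4 is a discrete form of Riesz's rising sun lemma.

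## VI. Conclusions

For any fixed number of options, users can be ranked without a key at cost at most $3/2+\varepsilon$ times the optimum. Factors arbitrarily close to 1 are possible with three options or with ordered options, and are NP-hard with four unordered options.

These results are theoretical, and the exponents in the running times are very large. We leave open the exact factor between $113/110$ and $3/2$, a polynomial-time scheme for $k=3$, and the treatment of skipped items.

## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $m,n,k$ | numbers of users, items and options |
| $P_i$, $\mathcal F$ | prefix of size $i$; family of candidate prefixes |
| $d(\cdot,\cdot)$ | Hamming distance between answer vectors |
| $S_h$ | users who chose option $h$ of the current item |
| $l_h(i)$, $r_h(i)$ | how many of them lie inside and outside $P_i$ |
| $\omega(i)$, $\mu(i)$ | option expected to cross $i$; surcharge at $i$ |
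| $F_j$ | surrogate cost of item $j$ |

## Appendix B. Proofs

### 1. Proof of Theorem 1

Assume $\varepsilon\le1$. We prove the bound $(1+3\varepsilon)\,\mathrm{opt}$, which suffices after rescaling. Put
$$K=1+\lceil6/\varepsilon\rceil,\qquad\Lambda=1280k^2,\qquad M=2k+\Lambda.$$

**The path.** List the distinct rows of an optimal corrected matrix in ranking order. Insert intermediate vectors so that each *step* changes exactly one item. Then append steps until every item has visited all $k$ options. The resulting path has $(k-1)n$ steps, and no item returns to an option it has left.

Consequently, any placement of the users at positions of the path gives a consistent matrix. The initial placement costs $\mathrm{opt}$. We now follow a selection of the calls of Algorithm 1, moving users along the path as we go.

A *subproblem* consists of arguments $(X,J,P)$ and a segment $w_0,\dots,w_T$ of the path that contains the positions of the users in $X$. It is final if $T=0$. An item is *moving* if it changes in the segment, and *idle* otherwise. The set $Z$ of moving items satisfies $T/k\le|Z|\le T$.

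We also keep a matrix $\tilde A$, initially $A$, with these invariants:

- $\tilde A=A$ on $X\times J$.
- Each moving item outside $J$ is constant on $X$ in $\tilde A$.
- If $T\ge1$, then $|J|\le12KT$.

**The potential.** Consider a user $x\in X$ at position $q$. Define
$$g(i)=|\{j\in Z:\tilde A_{xj}\ne w_i(j)\}|,\qquad f=g(q).$$
Step $c$ leads from $w_{c-1}$ to $w_c$ and changes item $j(c)$. It is *bad* for $x$ if $j(c)$ is one of the $f$ items counted by $g(q)$. There are at most $kf$ bad steps.

Let $\delta_c=c-q$ if $c>q$, and $\delta_c=q-c+1$ otherwise. This is the number of steps needed to get from $q$ across $c$. Put
$$\Psi_x=\sum_{c\text{ bad}}\Bigl(2-\sqrt{\delta_c/T}\Bigr)+\Lambda\frac{fT}{f+T},$$
with $\Psi_x=0$ if $T=0$. Then $0\le\Psi_x\le Mf$. Writing $w(x)$ for the vector at the current position of $x$, let
$$\Phi=\sum_x\Bigl(d(\tilde A_x,w(x))+\frac{\varepsilon}{M}\Psi_x\Bigr).$$
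Initially $\Phi\le(1+\varepsilon)\,\mathrm{opt}$. Changing one entry of $\tilde A$ raises $\Phi$ by at most $1+\varepsilon\le2$.

**Lemma 3 (Splitting).** There are constants $s$ and $p_0>0$ with the following property. If $T\ge1$ and $|J|\le2KT$, then with probability at least $p_0$ some Split branch yields two subproblems that satisfy the invariants, have at most $2T/3$ steps each, and do not increase $\Phi$.

*Proof.* We first analyze an ideal experiment, with a small constant $\eta\le1$ chosen below.

Draw a pivot step $c$ uniformly from the integers in $[T/3,\,2T/3+1]$. Each has probability at most $3/T$. Removing step $c$ leaves two segments, each with $T'$ steps for some $T/3-1\le T'\le2T/3$. If $T'\ge1$, then $T\le6T'$, so the invariants persist.

Independently draw $j_1,\dots,j_s$ uniformly from $Z$. For a user $x$ put
$$\hat g(i)=\frac{|Z|}{s}\,\bigl|\{u:\tilde A_{xj_u}\ne w_i(j_u)\}\bigr|.$$
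Compare the minima of $\hat g$ on the two segments.

- If they differ by more than $2\eta T$, send $x$ to the segment with the smaller minimum.
- Otherwise, send $x$ left exactly when $\tilde A_{x,j(c)}$ is among $w_0(j(c)),\dots,w_{c-1}(j(c))$.

A user sent to the segment containing $q$ keeps its position. Any other user is *relocated* to a minimizer $q'$ of $g$ on its new segment. Let $I_x$ indicate relocation. Let the loss $\lambda_x$ be $\max(0,g(q')-f)$ for a relocated user and $0$ otherwise.

*Sampling error.* Let $\mathcal E$ be the event that $\max_i|\hat g(i)-g(i)|>\eta T$. Divide the positions into at most $4/\eta+1$ blocks, each spanning at most $\eta T/4$ steps. For each block, consider the value of $g$ at its first position and the number of items that change within it. If the sample estimates all these quantities within $\eta T/4$, then $\mathcal E$ does not occur. Hoeffding's inequality gives
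$$\Pr(\mathcal E)\le\gamma:=4(4/\eta+1)\,e^{-\eta^2s/8}.$$
Given $\eta$, choose $s\ge1/\eta$ so large that $\gamma\le\sqrt\eta$ and $\gamma^{1/3}(sk)^2\le\eta$.

*Relocation.* Put $V=\sum_{c\text{ bad}}\sqrt{\delta_c/T}$. There are three ways to be relocated.

(a) *The pivot decides.* Items never return to an option, so the pivot must be bad. This has probability at most $3kf/T$. The loss is at most $\delta_c$, and outside $\mathcal E$ it is also at most $4\eta T$. Since $\mathcal E$ is independent of $c$, this case contributes to $\mathbb E\lambda_x$ at most
$$\frac3T\sum_{c\text{ bad}}\bigl(\min(\delta_c,4\eta T)+\gamma\delta_c\bigr)\le9\sqrt\eta\,V.$$

(b) *The sample decides and $\mathcal E$ does not occur.* Then $g(q')<f$, so there is no loss. Also $d(w_q,w_{q'})<2f$, which gives $\delta_c\le|q-q'|<2kf$. This has probability at most $12kf/T$.

(c) *The sample decides and $\mathcal E$ occurs.* Then $\hat g(q)>2\eta T$, so at least three draws hit the $f$ wrong items. This case has probability at most
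$$\min\{\gamma,(skf/T)^3\}\le\gamma^{1/3}(skf/T)^2\le\eta(f/T)^2,$$
and its loss is at most $T$.

Adding the three cases,
$$\mathbb E I_x\le16kf/T,\qquad\mathbb E\lambda_x\le9\sqrt\eta\,V+\eta f^2/T.\tag{2}$$

*Change of potential.* Put $\Delta_x=V/5+\Lambda f^2/(10T)$. We claim that the new potential satisfies
$$\Psi'_x\le\Psi_x-\Delta_x+2kfI_x+M\lambda_x.\tag{3}$$

The function $fT/(f+T)$ is increasing in both arguments and 1-Lipschitz in $f$. Since $f\le T$, replacing $T$ by $2T/3$ lowers it by at least $f^2/(10T)$. The new value of $f$ is at most $f+\lambda_x$. So the second term of $\Psi_x$ changes by at most $\Lambda\lambda_x-\Lambda f^2/(10T)$.

Now consider the first term. If $x$ keeps its position, each summand either disappears or has its square root multiplied by at least $\sqrt{3/2}>6/5$. The term therefore drops by at least $V/5$. If $x$ is relocated, the old term was at least $V$ and the new one is at most $2k(f+\lambda_x)$. This proves (3).

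By (2), $\mathbb E[2kfI_x]\le32k^2f^2/T\le\Delta_x/4$. Also by (2), we can fix $\eta$, depending only on $k$ and $\varepsilon$, so that $(M+M/\varepsilon)\,\mathbb E\lambda_x\le\Delta_x/4$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{x\in X}\bigl(2kfI_x+(M+M/\varepsilon)\lambda_x\bigr)\le\sum_{x\in X}\Delta_x,$$
where $f$ depends on $x$. Call such an outcome *good*. Each distance $d(\tilde A_x,w(x))$ grows by at most $\lambda_x$, so (3) shows that a good outcome does not increase $\Phi$.

*The actual draw.* Moving items outside $J$ are constant on $X$. The set of users sent left therefore depends only on the answers to those of $j(c),j_1,\dots,j_s$ that lie in $J$. If $J$ is empty, this set is $\emptyset$ or $X$, and both are offered by Split.

Otherwise, replace each item of the ideal tuple that is outside $J$ by an independent uniform item of $J$. This gives a random element of $J^{s+1}$ with independent coordinates. Each coordinate takes any given value with probability at most
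$$3k/T+1/|J|\le(6kK+1)/|J|.$$
With probability at least $1/2$, this tuple determines the split of a good outcome. Such tuples thus make up at least a fraction $p_0=\frac12(6kK+1)^{-s-1}$ of $J^{s+1}$. ∎

**Lemma 4 (Trimming).** Suppose $2KT<|J|\le12KT$. With probability at least $1/12$, the draw has $N\le2KT$ and the total spread of the discarded moving items is at most $1/(K-1)$ times that of the discarded idle items.

*Proof.* Number the items of $J$ by decreasing spread. Call $N$ *safe* if, for every $N'>N$, at most $(N'-N)/K$ of the items numbered in $(N,N']$ are moving.

Take the least unsafe $N$ and a witness $N'$. Repeat with the least unsafe value that is at least $N'$, and so on. The intervals $[N,N')$ cover all unsafe values. The ranges $(N,N']$ are disjoint, and there are at most $T$ moving items. Hence fewer than $KT$ values are unsafe. A safe $N\le2KT$ is therefore drawn with probability at least $(KT+1)/(12KT+1)\ge1/12$.

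If $N$ is safe, the $u$-th discarded moving item is preceded by at least $(K-1)u$ discarded idle items. Assign to it the $u$-th group of $K-1$ discarded idle items. Each has at least its spread, and the groups are disjoint. ∎

After such a trim, we replace the entries of $\tilde A$ on $X$ in each discarded moving item by that item's most common answer in $X$. This restores the invariants. The number of changed entries is the total spread of these items.

**Depth.** In each nonfinal subproblem, trim if $|J|>2KT$, and then split. Follow Retry whenever a draw fails. Each position of the path lies in $O(\log n)$ nested subproblems, and each of them needs at most two successful draws. Given the past, a draw succeeds with probability at least $\min(p_0,1/12)$.

Apply a Chernoff bound, and a union bound over the at most $kn$ positions. For large enough $C$, all final subproblems are reached within depth $D$ with probability at least $3/4$.

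**Cost.** Rank the users by final position, breaking ties by index. By line 1 of Algorithm 1, this ranking is supported. Its cost is at most $E=\sum_xd(A_x,w(x))$, taken at the final positions.

Let $z$ be the number of entries changed in $\tilde A$. Suppose an idle item $j$ is discarded in a subproblem with users $X$. All these users end with the same value of $w(x)$ on $j$. So the entries $X\times\{j\}$ contribute at least the spread of $j$ to $E$. Each pair of a user and an item is discarded at most once, and Lemma 4 gives $z\le E/(K-1)$. Therefore
$$E\le\Phi_{\rm final}+z\le(1+\varepsilon)\,\mathrm{opt}+3z\le(1+\varepsilon)\,\mathrm{opt}+\varepsilon E/2.$$
It follows that $E\le(1+3\varepsilon)\,\mathrm{opt}$. ∎

### 2. Proof of Lemma 1

We first show that errors plus fees are at least $\mathrm{err}_j(\sigma)$ for every labeling of $(0,m]$.

Consider two successive runs of option $h$, the first ending at $i$ and the second starting at $i'$. Put $r=r_h(i)$ and $l=l_h(i')$, so that $l+r\ge|S_h|$. By symmetry assume $r\ge l$. Then $r\ge|S_h|/2$, and
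$$\phi_h(r)+\phi_h(l)\ge|S_h|/4+(l-|S_h|/4)=l.$$
These two fees thus pay for blanking all runs of $h$ on the left of the gap. Treating each gap in this way leaves at most one run per option. Blanks can then be filled by extending neighboring runs, without adding errors. If no run remains, use a constant label.

Now concatenate the given labelings. Suppose a run of the concatenation, with option $h$, ends at $i$ and its fee there was waived. If $i=m$, that fee is zero. Otherwise $h=\omega(i)$ and the next interval starts with a different label, so that interval paid the surcharge $\mu(i)$.

- If $\mu(i)=r_h(i)$, the surcharge covers the fee.
- If $\mu(i)=l_h(i)$, it covers blanking the whole run.

Starts of runs are symmetric, and each surcharge is used at most once. The total price is therefore at least the errors plus fees of some labeling of $(0,m]$. ∎

### 3. Proof of Lemma 2

**Lower bound.** Descend from the root. Stop at a cell whose charge is (α). Otherwise, stop at its closed children and continue into its open ones. This produces a labeled partition of $(0,m]$ whose total price is at most $F_j$. Apply Lemma 1.

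**Open cells are few and cheap.** Let $(a,b]$ be an open cell of width $t$, and put $H=\{h:r_h(b)<l_h(a)\}$. Openness gives
$$a-4t\le\sum_{h\in H}|S_h|\le b+4t.$$
There are at most $2^k$ such sums, so each width has $O_k(1)$ open cells. Moreover $\mu(a),\mu(b)\le5t$, so the all-blank labeling has price at most $11t$. Summing over widths,
$$\text{the open cells of width at most }t\text{ have total charge }O_k(t).\tag{4}$$

**Junctions.** Write $e=\mathrm{err}_j(\sigma)$. The *junctions* are the run boundaries of the fixed optimal labeling, including $0$ and $m$. There are at most $k+1$ of them. We use two facts.

(i) Within distance $3e$ of a junction, $\sum_h\min(l_h(i),r_h(i))\le4e$. Indeed, at a junction every run lies on one side, so the sum is at most $e$. The sum changes by at most 1 per rank.

(ii) If $i$ is farther than $2e$ from every junction, then $\omega(i)$ is the option of the run containing $i$. That option has more than $e$ users on each side of $i$, while every other option has at most $e$ on one side.

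**A cheap partition.** Let $t^+$ be the least width greater than $\max(e,1)$, and let $t^-$ be the preceding width. Bound the charges by (β) for open cells wider than $t^+$, and by (α) for open cells of width $t^+$.

These bounds refer to a partition of $(0,m]$ into open cells of width $t^+$ and closed cells of width at least $t^+$. By (i), those closed cells are farther than $3e$ from every junction. Call the endpoints of width-$t^+$ cells, other than $0$ and $m$, *cuts*. The partition divides only at cuts.

If $e=0$, the optimal labeling has price zero on each part, by (i) and (ii). Here $t^-=1$, so there are no narrower open cells and $F_j=0$.

Assume now $e\ge1$, so that $t^-\le e<t^+$. A junction is *hit* if a cut lies within distance $2e$ of it. Let $\kappa$ be the number of hit junctions. Let $\tau=t^-$ if $t^->1$, and $\tau=0$ otherwise.

In the optimal labeling, blank every cell of width $t^-$ that has a junction in its interior or lies within distance $2e$ of a hit junction. All blanks lie within $3e$ of a junction. The result is constant on each cell of width $t^-$ and on each closed part, so its restrictions are allowed in (α) and (β).

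We have blanked $O(k\tau+\kappa e)$ ranks and have only shortened or deleted runs. Since $\phi_h$ is 1-Lipschitz, errors plus fees have grown by $O(k\tau+\kappa e)$.

It remains to account for the cuts. At a cut within $2e$ of a junction, both adjacent labels are blank. At any other cut $i$, each adjacent label is $\omega(i)$ or blank, by (ii). So dividing at cuts creates no new fees. Surcharges arise only within $3e$ of a hit junction. There are $O(\kappa)$ such cuts, and by (i) each surcharge is at most $4e$.

Adding the narrower open cells by (4),
$$F_j\le e+\mathrm{fee}_j(\sigma)+O_k(\tau+\kappa e).\tag{5}$$

**Averaging.** If $t^+$ is the width of the root, there are no cuts. Otherwise the shift $\xi$ makes each junction hit with probability at most $5e/t^+$. Each power of two greater than 1 is a non-root width with probability at most $1/L$. Hence, with sums over powers of two,
$$\mathbb E\,\tau\le\frac1L\sum_{t\le e}t\le\frac{2e}L,\qquad\mathbb E\,\kappa\le\frac{k+1}L\sum_{t>e}\frac{5e}t\le\frac{10(k+1)}L.$$
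Substituting in (5) completes the proof. ∎

### 4. Proof of Theorem 3

An option that nobody chose never lowers the cost, so we may take $k=3$. Fix an item and name its options so that $|S_1|\ge|S_2|\ge|S_3|$. Let $p=|S_2|$ if more than half of $S_2$ lies in $P_{\lfloor m/2\rfloor}$, and let $p=m-|S_2|$ otherwise.

Put $R=8BL$. A cell of width $t$ is *near* $p$ if it lies within distance $Rt$ of $\{0,p,m\}$. Split $F_j=F_j^{\rm near}+F_j^{\rm far}$ accordingly.

Let $\hat e$ be the least number of errors of a labeling that has at most one run per option and whose run boundaries are endpoints of near cells. Define
$$F'_j=\min(\hat e,F_j^{\rm near})+F_j^{\rm far}.$$
With $e=\mathrm{err}_j(\sigma)$, we have $e\le F'_j\le F_j$. We claim that
$$\mathbb E F'_j\le(1+O(1/L))\,e.\tag{6}$$

If $e\le|S_3|/4$, then $\mathrm{fee}_j(\sigma)=0$, and (6) follows from Lemma 2. So assume $|S_3|<4e$.

**Location of the junctions.** The length of the run of $h$ differs from $|S_h|$ by at most $e$. Thus run 3 is shorter than $5e$. If $|S_2|\le20e$, every junction is within $26e$ of $0$ or $m$.

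Otherwise runs 1 and 2 both exist. Suppose run 2 comes first. It ends by rank $|S_2|+6e$, and $|S_2|\le\lfloor m/2\rfloor$. So all but $7e$ users of $S_2$ lie in $P_{\lfloor m/2\rfloor}$, and $p=|S_2|$. If run 1 comes first, at most $7e$ users of $S_2$ lie in that prefix, and $p=m-|S_2|$.

In all cases, every junction is within $26e$ of $\{0,p,m\}$.

**Proof of (6).** An open cell of width $t$ lies within $4t+e$ of a junction. Otherwise the option of the surrounding run would have more than $4t$ users on each side of the cell. An open cell that is not near therefore satisfies $Rt<4t+27e$. By (4), $F_j^{\rm far}=O(e/R)$.

Let $t$ be the least width with $t\ge26e/R$. Every cell of this width that contains a junction is near. Either $t=1$, and $\hat e=e$, or $t<26Be/R$. In the latter case, rounding the interior junctions down to endpoints of these cells gives $\hat e\le e+O(Be/R)$. This proves (6).

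**Optimization.** Enumerate $P_{\lfloor m/2\rfloor}\in\mathcal F$, which fixes $p$ for every item. For $i=0,\dots,m$, let $\mathcal B_i$ be the set of endpoints of the cells near $i$ and of their children. Then $|\mathcal B_i|=O(\log m)$.

Each far charge, each term $\min(\hat e,F_j^{\rm near})$, and each constraint $P_{a-1}\subset P_a$ involves only prefixes indexed by a single $\mathcal B_i$. For a rank $a$, the set $\{i:a\in\mathcal B_i\}$ is a union of intervals that contain $a$, so it is an interval.

A left-to-right dynamic program whose state assigns members of $\mathcal F$ to $\mathcal B_i$ therefore minimizes $\sum_jF'_j$ over supported rankings. It takes time $(mn)^{O(\log m)}$. We finish as in Theorem 2, using (6). ∎

### 5. Proof of Theorem 4

We use the following theorem of Håstad [17]. For formulas whose clauses have two literals on distinct variables, it is NP-hard to approximate the maximum number of satisfiable clauses within any constant ratio greater than $21/22$.

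Take such a formula with $N$ variables and $c$ clauses. Create users in the ordered blocks
$$\{a_1,b_1\},\ \{z_1\},\ \dots,\ \{a_N,b_N\},\ \{z_N\}.$$
For each gap between blocks, create $2c+1$ copies of the two-option item that separates the earlier blocks from the later ones.

A ranking consistent with all these items lists the blocks in order or in reverse. Every other ranking costs more than $2c$. By symmetry consider the forward order. Variable $u$ is true if $a_u$ precedes $b_u$.

For a clause on variables $u<v$, let $x_u$ be the user of pair $u$ who comes first when the literal on $u$ is true. Let $y_u$ be the other user, and define $x_v,y_v$ likewise. Create one item with these answers:

- option 1 for the users before pair $u$;
- option 2 for $y_u$ and the users between the two pairs;
- option 3 for $y_v$ and the users after pair $v$;
- option 4 for $x_u$ and $x_v$.

At least one change is needed, because the two 4s are not adjacent. If the literal on $u$ is true, changing the answer of $x_v$ to 3 suffices. If the literal on $v$ is true, changing that of $x_u$ to 2 suffices.

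If both literals are false, the answers read
$$1\cdots1,\ 2,\ 4,\ 2\cdots2,\ 3,\ 4,\ 3\cdots3.$$
The stretches $2\cdots2$ and $3\cdots3$ are nonempty. A single change would have to remove one of the 4s, and the other would still interrupt the 2s or the 3s. So the cost is exactly 2.

A ranking in block order thus costs $2c$ minus the number of satisfied clauses. Any other ranking can be replaced by one in block order at lower cost.

Let $c^*\ge3c/4$ be the largest number of satisfiable clauses. A $\rho$-approximate ranking gives an assignment that satisfies at least
$$2c-\rho(2c-c^*)\ge\Bigl(1-\tfrac53(\rho-1)\Bigr)c^*$$
clauses. For $\rho<113/110$, this ratio exceeds $21/22$. Additional unused options do not affect the argument. ∎

### 6. Proof of Theorem 5

Theorem 1 holds for the keyed cost. Choose the path through the optimal rows to run from $(1,\dots,1)$ to $(k,\dots,k)$, raising one answer by one in each step. The proof only moves users along this path.

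For the second step, fix an item with keyed cost $e$. Redefine $\omega(i)$ as its $i$-th smallest answer for $0<i<m$, with $\omega(0)=1$ and $\omega(m)=k$.

On $(a,b]$, allow only nondecreasing labelings with values in $[\omega(a),\omega(b)]$, and let the price be the number of errors. Call a cell open if its width exceeds 1 and $\omega(a)\ne\omega(b)$. Define the charges and $F_j$ as before.

Allowed labelings concatenate to a nondecreasing labeling, so $F_j\ge e$. Each width has at most $k-1$ open cells, so (4) holds.

For $h<k$, let $i_h$ be the number of ranks whose optimal label is at most $h$. Let $p_h$ be the number of answers that are at most $h$. Then $|i_h-p_h|\le e$, and the label of rank $i$ is $1+|\{h:i_h<i\}|$.

Define $t^+$, $t^-$ and $\tau$ as in the proof of Lemma 2. Exactly one cell $(a,b]$ of width $t^+$ has $\omega(a)\le h<\omega(b)$, and it satisfies $p_h\in[a,b]$. Move $i_h$ to the nearest point of $[a,b]$. This costs at most $e$, and is needed only if a cut lies within $e$ of $p_h$. Then round $i_h$ to an endpoint of a child of that cell, at cost at most $\tau$.

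The resulting labeling is allowed on every part. The averaging in the proof of Lemma 2 gives $\mathbb EF_j\le(1+O_k(1/L))\,e$, and the dynamic program of Theorem 2 completes the proof. ∎
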